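# Learning curves of multi-layer networks: from Cover's capacity to VC-dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Cover's capacity and the VC-dimension both govern generalisation in a multilayer perceptron, in two different senses. Let the network have $n$ inputs and $h$ threshold units in its first hidden layer. For every input distribution that vanishes on hyperplanes, any rule learning from $N$ examples has expected error at least $c\min(1,nh/N)$ on some teacher. For each $N$ this order is attained by a continuous density, whatever the later layers are. Thus, up to absolute constants, Cover's capacity is the sample complexity on the easiest inputs. However, no density stays easy. If $n\ge2$, then for every fixed density the error is at least $c\,nh\log h/N$ for all large $N$. For one hidden layer this matches the worst-case estimate $d_{VC}/N$, and we prove a matching bound also for deep networks of constant width. Finally, we show that two hidden units have capacity at most $(2.8+o(1))n$, which refutes Kowalczyk's lower bound hypothesis for the counting function.

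## 1 Introduction

Cover's capacity $Cap(F)$ of a network $F$ measures how many patterns it can store for almost every position of the inputs [8]. The VC-dimension $d_{VC}(F)$ measures storage in the most favourable position. For a single neuron the two differ by a factor of two. Kowalczyk [18] discovered that they separate for multilayer perceptrons. The capacity is of order $nh$, the number of first-layer weights, while the VC-dimension can be of order $nh\log h$ with one hidden layer [21, 9] and larger with more layers [20]. He asked whether generalisation could be estimated by the smaller number.

For the worst input distribution the answer is negative, since the optimal error there is of order $d_{VC}/N$ [11, 15]. But that distribution is concentrated on a shattered set. It says nothing about a given continuous density, which is the setting of [18]. Published lower bounds for given distributions include those of Long [19], Balcan and Long [2] and Balcan and Zhang [3], for a single neuron under uniform, log-concave and $s$-concave inputs. Ben-David, Lu and Pál [6] treated densities on the line, and asked whether knowledge of the input distribution can help by more than a constant factor. For some discrete classes it can [14].

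Our first main result (Theorem 2) identifies the role of capacity. No input distribution in general position allows an error of smaller order than $Cap(F)/N$, and for each $N$ some density achieves this order. Our second main result (Theorem 5) shows that the advantage over the VC estimate is always temporary. For *every* density, the learning curve of the usual layered networks eventually has the worst-case order $d_{VC}(F)/N$, including the factor $\log h$ and the contribution of the later layers. The constants depend neither on the density nor on the network, and no smoothness, moment or margin condition is assumed.

## 2 Results

### 2.1 Setting and notation

A threshold unit computes $\operatorname{sgn}\ell(x)\in\{-1,1\}$, where $\ell$ is affine and $\operatorname{sgn}0=1$. A *multilayer perceptron* $F$ is the set of functions
$$x\mapsto\psi(\operatorname{sgn}\ell_1(x),\dots,\operatorname{sgn}\ell_h(x)),\qquad x\in\mathbf R^n.$$
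Here the $\ell_i$ are arbitrary, and $\psi$ ranges over a fixed family of Boolean functions containing all threshold functions. We write $F_{n,h,L}$ for the fully connected threshold network with $L$ hidden layers of $h$ units each.

The counting function $C_F(\vec x)$ is the number of dichotomies of the $N$-tuple $\vec x$ implemented by $F$. The capacity $Cap(F)$ is the largest $N$ such that $C_F(\vec x)\ge2^{N-1}$ for Lebesgue-almost every $\vec x$. By [18, Theorem 7],
$$nh+1\le Cap(F)\le2(nh+1).\tag{1}$$
A threshold network with $W$ weights and biases and $U\ge2$ units satisfies [5]
$$d_{VC}\le2W\log_2(eU).\tag{2}$$

A measure on $\mathbf R^n$ is in *general position* if it vanishes on every hyperplane. Given a probability measure $\mu$ and a teacher $f\in F$, the data $D$ consist of $N$ independent inputs drawn from $\mu$ together with their labels. Put
$$R_N(F,\mu)\stackrel{\rm def}{=}\inf_{\hat f}\ \sup_{f\in F}\ \mathbf E\,\mu\{\hat f\ne f\}.$$
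The infimum is over all rules $D\mapsto\hat f$. They may be randomised, may depend on $\mu$, and need not return a member of $F$. The one-inclusion rule [15] gives
$$R_N(F,\mu)\le d/(N+1)\tag{3}$$
whenever $F$, restricted to a set of full measure, has VC-dimension at most $d$.

Logarithms are natural unless marked otherwise, $H$ is entropy and $I$ is mutual information. The letter $c$ denotes positive absolute constants, which we make no attempt to optimise.

**Example 1.** Along the moment curve $(t,t^2,\dots,t^n)$ a unit changes its output at most $n$ times. Hence $F$ shatters at most $nh+1$ points of the curve [18], and (3) gives $R_N\le(nh+1)/(N+1)$ for every measure on it.

Continuous densities come arbitrarily close to this bound. Choose $M$ points of the curve, and disjoint balls around them so small that no hyperplane meets more than $n$ balls. Take a continuous density giving each ball mass $1/M$. Outside at most $nh$ balls, a teacher agrees with its value at the centre. Applying (3) to the centres gives
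$$R_N\le\frac{nh+1}{N+1}+\frac{(N+1)nh}{M}.\qquad\square$$

### 2.2 Capacity bounds the error for every distribution

**Theorem 2** *For every multilayer perceptron $F$, every probability measure $\mu$ in general position and every $N\ge1$,*
$$R_N(F,\mu)\ge c\min(1,\,nh/N).$$

Together with (1) and Example 1 this yields:

**Corollary 3** *With the infimum taken over all $\mu$ in general position, or over all continuous densities,*
$$c\min(1,\,Cap(F)/N)\le\inf_\mu R_N(F,\mu)\le\min(1,\,Cap(F)/N).$$

The proof needs a hyperplane whose random perturbations affect only a prescribed amount $\epsilon$ of the mass, and affect it in $n$ independent ways. The next lemma provides one. It is a local form of Forster's theorem [12], and the functional in its proof is of the kind used for Student estimates of scatter [17].

**Lemma 4** *Let $\nu$ be a measure in general position with total mass in $[1/2,1]$, and let $0<\epsilon\le1/4$. There exist $w\in\mathbf R^n$ and a positive definite matrix $\Sigma$ such that the functions*
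$$a(x)=\frac{\Sigma^{1/2}x}{|\Sigma^{1/2}x|},\qquad m(x)=\frac{1+w\cdot x}{|\Sigma^{1/2}x|},\qquad\rho(x)=\frac1{1+m(x)^2}$$
*satisfy*
$$\int\rho\,aa^T\,d\nu=\frac\epsilon n\,\mathrm{Id},\qquad\int\rho\,d\nu=\epsilon,\qquad\int\rho^2\,d\nu\ge\frac\epsilon2.\tag{4}$$

**Proof.** We minimise
$$\Psi(w,\Sigma)=\int\log\frac{(1+w\cdot x)^2+x^T\Sigma x}{1+|x|^2}\,d\nu-\frac\epsilon n\log\det\Sigma .$$
The integrand equals $\log(\hat x^TQ\hat x)$, where
$$\hat x=\frac{(1,x)}{|(1,x)|},\qquad Q=\begin{pmatrix}1&w^T\\w&ww^T+\Sigma\end{pmatrix},\qquad\det Q=\det\Sigma .$$
Let $\lambda$ and $\lambda/\kappa$ be the largest and smallest eigenvalues of $Q$. Since $Q$ has a diagonal entry 1, we have $\lambda\ge1\ge\lambda/\kappa$.

By general position and compactness of the sphere, there is $\delta\in(0,1)$ such that $\nu\{|v\cdot\hat x|<\delta\}\le\epsilon/(2n)$ for all unit vectors $v$. Take for $v$ a top eigenvector of $Q$. Then $\hat x^TQ\hat x\ge\delta^2\lambda$ outside this set, and $\hat x^TQ\hat x\ge\lambda/\kappa$ everywhere. Also $\det Q\le\lambda^{n+1}/\kappa$. Therefore
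$$\Psi\ge2\log\delta+\Big(\frac12-\frac{(n+1)\epsilon}{n}\Big)\log\lambda+\frac\epsilon{2n}\log\kappa\ge2\log\delta+\frac\epsilon{2n}\log\kappa .$$
So $\kappa$ is bounded on sublevel sets of $\Psi$. These sets are thus compact, and the minimum is attained.

We may differentiate under the integral, since $\hat x$ ranges over a bounded set and $Q$ is positive definite. Stationarity in $\Sigma$ reads
$$\int\frac{xx^T}{(1+w\cdot x)^2+x^T\Sigma x}\,d\nu=\frac\epsilon n\Sigma^{-1}.$$
This is the first relation in (4), and taking the trace of that relation gives the second.

Now replace $w$ by $w+t\Sigma^{1/2}e$. Up to a term independent of $t$, the integrand becomes $\log(1+(m+t\,a\cdot e)^2)$. Its second derivative at $t=0$ is $2(2\rho^2-\rho)(a\cdot e)^2$, and the integral of this is non-negative at a minimum. Summing over an orthonormal basis of vectors $e$ gives the third relation. $\square$

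**Proof of Theorem 2.** Put $k=\max(1,\lfloor h/2\rfloor)$ and $\epsilon=\min\{1/(4k),\,n/(40000N)\}$.

*Step 1: $k$ regions with bounded overlap.* Let $X_1=\mathbf R^n\setminus\{0\}$. For $i=1,\dots,k$ apply Lemma 4 to the restriction of $\mu$ to $X_i$, obtaining $w_i,\Sigma_i,a_i,m_i,\rho_i$. Define
$$\omega_i=\rho_i1_{X_i},\qquad X_{i+1}=\{x\in X_i:\ \omega_1(x)+\dots+\omega_i(x)\le1\}.$$
Markov's inequality gives $\mu(X_{i+1})\ge1-i\epsilon\ge3/4$, so the lemma applies at each stage. By construction $\omega=\sum_i\omega_i\le2$, and $\sum_{j<i}\rho_j\le1$ on $X_i$.

*Step 2: a random teacher.* Take independent standard Gaussian vectors $g_i\in\mathbf R^n$ and independent uniform signs $s_i$. Put $z_i(x)=a_i(x)\cdot g_i$, a standard normal variable for each $x$. Define
$$\Delta_i=\operatorname{sgn}(m_i+z_i)-\operatorname{sgn}m_i,\qquad f=\operatorname{sgn}\Big(3^{-k}+\sum_{i=1}^k3^{-i}s_i\Delta_i\Big).$$
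Since $\operatorname{sgn}(m_i+z_i)=\operatorname{sgn}(1+(w_i+\Sigma_i^{1/2}g_i)\cdot x)$, this network has $2k$ hidden units. It computes a decision list: if $i$ is the first index with $\Delta_i(x)\ne0$, then $f(x)=s_i\operatorname{sgn}\Delta_i(x)$, and if there is none, then $f(x)=1$. For $h=1$ we take instead $f=s_1\operatorname{sgn}(m_1+z_1)$.

We reveal $s=(s_i)$ to the learner and bound its error $R$ averaged over this teacher.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The event $\Delta_i(x)\ne0$ has probability $p_i=\Phi(-|m_i|)$. For $t\ge0$ we have
$$(1+t^2)\Phi(-t)\le\Phi(-t)+t\varphi(t)=\int_t^\infty u^2\varphi(u)\,du\le\tfrac12 .$$
Also $\Phi(-t)\le e^{-t^2/2}$, and the binary entropy satisfies $H(p)\le2\sqrt p$. Hence
$$p_i\le\rho_i/2,\qquad H(p_i)\le2e^{-m_i^2/4}\le8\rho_i.\tag{5}$$

*Step 3: the data carry little information.* Given $s$, the label $f(x)$ is determined by which of the $\Delta_i(x)$ vanish. So (5) gives $H(f(x)\mid s)\le8\omega(x)$ for $x\in X_k$. The same bound holds on $X_1\setminus X_k$, where $\omega>1$. Consequently
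$$I(g;D\mid s)\le8Nk\epsilon.\tag{6}$$
A law with mean $b$ has relative entropy at least $|b|^2/2$ with respect to the standard Gaussian. Thus the conditional means $\bar g_i=\mathbf E[g_i\mid D,s]$ satisfy $\sum_i\mathbf E|\bar g_i|^2\le16Nk\epsilon$.

*Step 4: a correlation test.* As in fingerprinting arguments [10], we compare the teacher and the learner through their correlation with the hidden parameters. For a random function $u$ put
$$T(u)=\mathbf E\sum_i\int\omega_i\,s_i\,z_i\,u\,d\mu .$$
Fix $x\in X_i$. When $i$ is the first index with $\Delta_i(x)\ne0$, we have $s_iz_if=|z_i|$ at $x$. Otherwise $f(x)$ does not depend on $s_i$, and the contribution averages to zero. By (5),
$$\mathbf E[s_iz_i(x)f(x)]=\varphi(m_i)\prod_{j<i}(1-p_j)\ge\varphi(m_i)/2 .$$
For $h=1$ the left side is $2\varphi(m_1)$, so the bound still holds.

Next, $e^{-m^2/2}\ge(3\rho-1)/2$. Indeed, the left side is at least $\rho$ when $m^2\le2$, and otherwise the right side is negative. By (4), $\int\omega_ie^{-m_i^2/2}d\mu\ge\epsilon/4$. Therefore
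$$T(f)\ge\frac{k\epsilon}{8\sqrt{2\pi}}\ge\frac{k\epsilon}{21}.$$

For the learner, put $v_i=s_i\int\omega_i\hat fa_i\,d\mu$. By (4) and the Cauchy–Schwarz inequality, $|v_i\cdot e|\le\epsilon/\sqrt n$ for every unit vector $e$. Step 3 now gives
$$T(\hat f)=\sum_i\mathbf E[v_i\cdot\bar g_i]\le\frac{\epsilon\sqrt k}{\sqrt n}\sqrt{16Nk\epsilon}\le\frac{k\epsilon}{50}.$$
One more use of the Cauchy–Schwarz inequality yields
$$\frac{k\epsilon}{37}\le T(f-\hat f)\le\sqrt{k\epsilon}\,\Big(\mathbf E\int\omega\,(f-\hat f)^2d\mu\Big)^{1/2}\le\sqrt{8k\epsilon R}.$$
Thus $R\ge ck\epsilon$, and the theorem follows because $k\ge h/3$. $\square$

### 2.3 Every density reaches the VC-dimension

The density in Example 1 depends on $N$. The next theorem shows that this is unavoidable.

**Theorem 5** *Let $\mu$ be any probability measure with a density on $\mathbf R^n$, and let $h\ge2$.*

*(i) If $n\ge2$, then every multilayer perceptron satisfies*
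$$\liminf_{N\to\infty}N\,R_N(F,\mu)\ge c\,nh\log h .$$

*(ii) If $n\ge4$ and $1\le L\le h$, then*
$$\liminf_{N\to\infty}N\,R_N(F_{n,h,L},\mu)\ge c\,\big(nh+(L-1)h^2\big)\log h .$$

Using (2) and (3) we obtain:

**Corollary 6** *Let $F=F_{n,h,L}$ with $h\ge2$, where either $L=1$ and $n\ge2$, or $L\le h$ and $n\ge4$. For every density and all sufficiently large $N$,*
$$c\,d_{VC}(F)/N\le R_N(F,\mu)\le d_{VC}(F)/N.$$

The proof has two ingredients. The first is a hard learning problem on a model space. The second shows that every density contains a small copy of that space, which four hidden units can cut out.

The model space consists of pairs $(\zeta,z)\in(-1,1)^2\times\mathbf R^r$, with law $\mathcal U\times\pi$, where $\mathcal U$ is uniform. Put $\alpha=1/300$. We call the probability measure $\pi$ *spread* if there is a measure $\sigma\le\pi$ of mass $\alpha$, carried by $\{1/2\le|z|\le1\}$, such that
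$$\int\frac{zz^T}{|z|^2}\,d\sigma\preceq\frac1r\,\mathrm{Id}.\tag{7}$$

Fix an integer $q\ge96$, and put $\tau=1/(12q)$ and $t_i(\zeta)=2q\zeta_2-i\zeta_1$. Let $g=(g_{ij})_{1\le i,j\le q}$ be independent standard Gaussian vectors in $\mathbf R^r$. Let $B_g$ be the union of the $q^2$ strips
$$S_{ij}=\{-\tau\le t_i(\zeta)-j+\tfrac12-o_{ij}<\tau\},\qquad o_{ij}=g_{ij}\cdot z/20 .$$
Unions of strips go back to Baum [4]. Here the $q$ different slopes keep the strips distinguishable, so that each offset $o_{ij}$ must be learnt to precision about $1/q$. Put
$$J=\frac\alpha4\,rq^2\log\frac q6 .$$

**Lemma 7** *Let $\pi$ be spread, and let $D$ be a random variable with $I(g;D)\le J$. Let $g'$ be an independent draw from the conditional law of $g$ given $D$. Then*
$$\mathbf E\,(\mathcal U\times\pi)(B_g\triangle B_{g'})\ge\alpha/130 .$$

**Proof.** Fix $z$ with $1/2\le|z|\le1$. Let $\theta_{ij}(z)$ be the probability that $|o_{ij}-o'_{ij}|<2\tau$, and let $\theta(z)$ be its average over $i,j$.

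*Step 1: different offsets give different sets.* Call a strip *regular* if its offset has modulus at most $1/4$. By Chebyshev's inequality, a strip is irregular with probability at most $1/25$. A regular strip lies in its own lane $j-1<t_i<j$.

For each $\zeta_1$, the variable $t_i$ is uniform on an interval of length $4q$ containing $(0,q)$. So every strip has $\mathcal U$-measure at most $2\tau/(4q)=1/(24q^2)$, with equality for regular strips.

Consider a line $t_i=t$ with $t\in(0,q)$, and let $d=|i-i'|\ge1$. Along the line, $t_{i'}=t+(i-i')\zeta_1$ is uniform on an interval of length $2d$, which meets at most $2d+1$ lanes. Hence the regular strips of $g$ with slope index $i'$ cover at most a fraction $3\tau$ of the line, and the same holds for $g'$. All regular strips of $g$ and $g'$ with indices $i'\ne i$ together cover at most a fraction $6q\tau=1/2$.

Suppose that $S_{ij}$ is regular and $|o_{ij}-o'_{ij}|\ge2\tau$. Then at least half of $S_{ij}$ avoids all regular strips of $g'$ and all other regular strips of $g$. These parts are pairwise disjoint. After removing the irregular strips of $g'$, they lie in $B_g\setminus B_{g'}$. So the section of $B_g\triangle B_{g'}$ at $z$ has expected measure at least
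$$\frac1{24}\Big[\frac12\Big(1-\frac1{25}-\theta(z)\Big)-\frac1{25}\Big]=\frac{0.44-\theta(z)/2}{24}.\tag{8}$$

*Step 2: many offsets differ.* The offsets are normal with standard deviation at least $1/40$. If $o_{ij}$ and $o'_{ij}$ were independent, they would lie within $2\tau$ of each other with probability at most $64\tau\le6/q$. Data processing, applied to the indicator of this event, gives Fano's bound
$$I(g_{ij}\cdot z;D)\ge I(o_{ij};o'_{ij})\ge\theta_{ij}(z)\log(q/6)-\log2.\tag{9}$$

We use the entropy form of the geometric Brascamp–Lieb inequality [7]. It states that if unit vectors $e_l$ and weights $\beta_l>0$ satisfy $\sum\beta_le_le_l^T=\mathrm{Id}$, then differential entropy obeys $\mathrm{Ent}(Y)\le\sum\beta_l\,\mathrm{Ent}(e_l\cdot Y)$ for every $Y$ with finite entropy and second moment. Equality holds for a standard Gaussian $Y$. Applying the inequality conditionally on $D$ and subtracting gives $\sum\beta_lI(g_{ij}\cdot e_l;D)\le I(g_{ij};D)$. Consequently
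$$r\int I(g_{ij}\cdot z;D)\,d\sigma(z)\le I(g_{ij};D).\tag{10}$$
To see this, add point masses to $\sigma$ so that (7) becomes an equality. Then use Carathéodory's theorem to pass to a finitely supported measure with the same integrals in (7) and (10).

The $g_{ij}$ are independent, so $\sum I(g_{ij};D)\le I(g;D)\le J$. Combining (9) and (10), and using $q/6\ge16$, we get
$$\int\theta\,d\sigma\le\frac{J/(rq^2)+\alpha\log2}{\log(q/6)}\le\frac\alpha2 .$$
The integral of (8) against $\sigma$ is therefore at least $0.19\alpha/24\ge\alpha/130$. $\square$

A *family of windows* for $\mu$ consists of sets $G_\delta\subset\mathbf R^n$ and maps $x\mapsto(\zeta,z)$ defined on them, with two properties as $\delta\to0$:

- $\mu(G_\delta)\sim A\delta^\beta$ for some $A,\beta>0$;
- the law of $(\zeta,z)$ given $x\in G_\delta$ converges in total variation to $\mathcal U\times\pi$, where $\pi$ is spread.

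**Lemma 8** *Let $\mu$ have a density on $\mathbf R^n$, $n\ge2$, and put $r=n-1$. There exist affine maps $\ell_0$, $\ell$ and $\Lambda$ from $\mathbf R^n$ to $\mathbf R$, $\mathbf R^2$ and $\mathbf R^r$ respectively, such that*
$$G_\delta=\{|\ell|_\infty<\delta\ell_0\},\qquad\zeta=\frac{\ell}{\delta\ell_0},\qquad z=\frac\Lambda{\ell_0}$$
*is a family of windows.*

**Proof.** Let $y=t\,(1,x)$, where $x\sim\mu$ and $t$ is independent and uniform on $[1,2]$. Then $y$ has a Borel density $p$ on $\mathbf R^{n+1}$. Write $y=(y',u)\in\mathbf R^2\times\mathbf R^r$. For a $2\times r$ matrix $M$ put
$$p_M(u)=|u|^2p(Mu,u).$$
If $M$ has independent standard normal entries, then $Mu$ has a positive density bounded by $1/(2\pi|u|^2)$. Hence $0<\mathbf E\|p_M\|_1<\infty$. In particular, $M\mapsto p_M$ is a locally integrable function with values in $L^1(\mathbf R^r)$.

Fix $v\in\mathbf R^r\setminus\{0\}$. Apply Fubini's theorem and Lebesgue's differentiation theorem for Bochner integrals on the parallel planes $\{M+\zeta v^T:\zeta\in\mathbf R^2\}$. For almost every $M$,
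$$\int_{(-1,1)^2}\|p_{M+\delta\zeta v^T}-p_M\|_1\,d\zeta\to0\qquad(\delta\to0).\tag{11}$$
Choose $M$ such that $0<\|p_M\|_1<\infty$ and (11) holds for every rational $v\ne0$.

Next we choose $v$. The matrix $\Gamma=\int uu^Tp(Mu,u)\,du$ is finite and positive definite. Put
$$\tilde u=\Gamma^{-1/2}u,\qquad e=\tilde u/|\tilde u|,\qquad d\sigma_0=r^{-1}|\tilde u|^2p(Mu,u)\,du .$$
Then $\sigma_0$ is a probability measure and $\int ee^Td\sigma_0=\mathrm{Id}/r$.

For a standard Gaussian $b\in\mathbf R^r$, the mean of $\sigma_0\{1<b\cdot e<2\}$ is $\Phi(2)-\Phi(1)>0.135$. So this quantity exceeds $0.07$ with probability at least $0.065$. On the other hand, $|b|^2\ge20r$ with probability at most $0.05$. Thus some $b$ satisfies
$$\sigma_0\{1<b\cdot e<2\}>0.07,\qquad|b|^2<20r.\tag{12}$$
Both conditions are open, the first by Fatou's lemma. We may therefore assume that $v=\Gamma^{-1/2}b$ is rational.

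Define $\ell_0=v\cdot u$, $\ell=y'-Mu$ and $\Lambda=\tilde u$, evaluated at $y=(1,x)$. The window and the ratios $\zeta,z$ do not change when $y$ is multiplied by $t$. On the window we have $y'=(M+\delta\zeta v^T)u$, so $(\zeta,u)$ has density
$$\delta^2\,\frac{(v\cdot u)_+^2}{|u|^2}\,p_{M+\delta\zeta v^T}(u).$$
By (11), this density divided by $\delta^2$ converges in $L^1$ to $(v\cdot u)_+^2\,p(Mu,u)$, which does not depend on $\zeta$. Hence $\mu(G_\delta)\sim A\delta^2$ with $A>0$. In the limit $\zeta$ is uniform and independent of $u$, and $u$ has law $(b\cdot e)_+^2\,d\sigma_0/Z$, where $Z\le|b|^2/r<20$.

On the set in (12) this law dominates $\sigma_0/20$, whose mass there exceeds $\alpha$. On the same set, $z=e/(b\cdot e)$ has direction $e$ and length between $1/2$ and $1$. So the limit law $\pi$ of $z$ is spread. $\square$

**Proof of Theorem 5.** For $h$ below any absolute constant both claims follow from Theorem 2, so assume that $h$ is large. In this proof we recode the outputs of hidden units as 0 and 1.

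*A common step.* Suppose that we have a family of windows, and that for all $\delta$ and $g$ the network implements a function $f_g$ with the following properties. It equals $-1$ outside $G_\delta$. Inside $G_\delta$ it equals 1 exactly when $(\zeta,z)\in\tilde B_g$, where
$$(\mathcal U\times\pi)(\tilde B_g\triangle B_g)\le\alpha/1000.\tag{13}$$
We claim that
$$\liminf N R_N\ge\alpha J/400.\tag{14}$$

Choose $\delta=\delta_N\to0$ so that $N\mu(G_\delta)\to J$. Only labels inside the window depend on $g$. Hence $I(g;D)\le N\mu(G_\delta)\log2\le J$ for large $N$. Lemma 7 and (13) give
$$\mathbf E\,\mu\{f_g\ne f_{g'}\}\ge\mu(G_\delta)\,(\alpha/200-o(1)).$$
The pairs $(g,D)$ and $(g',D)$ have the same law. By the triangle inequality, the left side is therefore at most twice the average error of any learner. This proves (14).

*(i)* Use the windows of Lemma 8, and the largest $q$ with $2q^2+4\le h$. After multiplication by $\ell_0>0$, each inequality defining a strip is affine in $x$. So on $G_\delta$ the indicator of a strip is a difference of two units. Let $Y\le q^2$ be the sum of these $q^2$ differences. Let $V$ count the violated inequalities among the four that define $G_\delta$. Then
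$$f_g=\operatorname{sgn}(Y-q^2V-\tfrac12)$$
uses $2q^2+4$ hidden units and has $\tilde B_g=B_g$. Since $r=n-1$, we have $J\ge c\,nh\log h$, and (14) applies.

*(ii)* In view of (i), it suffices to obtain the bound $c(L-1)h^2\log h$ for $L\ge2$. Put
$$K=\lfloor h/10\rfloor,\qquad L'=\min(L-1,K),\qquad q=\big\lfloor\sqrt{\alpha K/3000}\big\rfloor,\qquad r=KL'.$$
Take a Lebesgue point at which the marginal density of the first four coordinates is positive. Let $G_\delta$ be the event that these coordinates lie in the cube of side $\delta$ around that point. Conditionally on $G_\delta$, they become uniform on the cube in total variation.

Let $\zeta$ be the first two coordinates, rescaled to $(-1,1)^2$. Divide the first three sides of the cube into $K$ equal parts and the fourth into $L'$ equal parts. If the third and fourth coordinates lie in parts $k$ and $l$, let $z$ be the basis vector of $\mathbf R^r$ with index $(k,l)$. The uniform law on basis vectors is spread, so we have a family of windows.

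The first hidden layer computes all these cuts, including the faces of the cube, with at most $4(K+1)$ units. Every later hidden layer copies them. Inside the window, the indicator of each part is an affine function of these units. So is the centre $\tilde\zeta$ of the grid cell containing $\zeta$.

For $l=1,\dots,L'$, hidden layer $l+1$ also has $2q^2$ units that test the strip inequalities at $\tilde\zeta$, with $z$ computed as if the fourth coordinate lay in part $l$. Let $Y_l\in[0,q^2]$ be the resulting number of strips containing the point. Let $V_l$ count the violated inequalities among the eight that define part $l$ of the window. Put $O_0=0$. One unit $O_l$ in the next layer fires when
$$Y_l-q^2V_l+9q^2O_{l-1}\ge\tfrac12 .$$
Thus $O_l$ fires exactly when $O_{l-1}$ does, or when $V_l=0$ and $Y_l\ge1$. The value $O_{L'}$ is passed to the output. No layer needs more than $4(K+1)+2q^2+1\le h$ units.

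Replacing $\zeta$ by $\tilde\zeta$ changes each $t_i$ by at most $3q/K$. This can alter the label only in $2q^2$ bands around the edges of the strips, each of measure at most $3/(2K)$. Their total measure is at most $3q^2/K\le\alpha/1000$, which is (13). Finally, $L\le h$ implies $L'\ge c(L-1)$. Hence $J\ge c(L-1)h^2\log h$, and (14) completes the proof. $\square$

## 3 Discussion

### 3.1 Capacity versus VC-dimension

For the networks of Corollary 6, with infima taken over densities, we have shown that up to absolute constants
$$\liminf_{N\to\infty}\ \inf_\mu\ N R_N(F,\mu)\asymp Cap(F),\qquad\inf_\mu\ \liminf_{N\to\infty}\ N R_N(F,\mu)\asymp d_{VC}(F).$$
The two classical capacities thus arise from one quantity, according to whether the input distribution is chosen after the sample size or before it. The first does not depend on the later layers at all. The second counts every layer.

The upper bound (3) with $d=d_{VC}(F)$ requires no knowledge of $\mu$. So for these networks, and for any density, such knowledge asymptotically improves the minimax error by at most an absolute factor. This answers the question of [6] in that regime.

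### 3.2 A relation to Vapnik's estimate

The discussion in [18] concerns the gap between the generalisation error $E_G$ and the learning error $E_L$. Capacity bounds this gap from below as well.

**Corollary 9** *Let $\mu$ be in general position and $N\ge nh$. There exist a teacher in $F$ and a level of independent label noise such that any rule $\hat f$ minimising $E_L$ over $F$ satisfies*
$$\mathbf E\,[E_G(\hat f)-E_L(\hat f)]\ge c\sqrt{Cap(F)/N},$$
*where the teacher may depend on the rule.*

**Proof.** Flip each label with probability $(1-\gamma)/2$, where $\gamma=\sqrt{nh/N}$. The mutual information between a sign with mean $t$ and its noisy copy is
$$\sum_{j\ge1}\frac{\gamma^{2j}(1-t^{2j})}{2j(2j-1)},$$
which is at most $\gamma^2$ times the entropy of the sign. So (6), and hence the proof of Theorem 2, holds with $\gamma^2N=nh$ in place of $N$. Therefore $\mathbf E\,\mu\{\hat f\ne f\}\ge c$ for some teacher $f$. It remains to note that $\mathbf E\,E_L(\hat f)\le E_G(f)$ and $E_G(\hat f)-E_G(f)=\gamma\,\mu\{\hat f\ne f\}$. $\square$

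Our results concern the optimal order of the error. Vapnik's original estimate contains an additional factor $\log N$, which eventually exceeds $\log h$. Theorem 5(i) does not exclude estimates of that weaker form with $Cap(F)$ in place of $d_{VC}(F)$.

### 3.3 The counting function for two hidden units

Theorem 2 says that the moment curve is extremal for generalisation up to a constant. Kowalczyk [18, Section 3.5] suggested that it is exactly extremal for counting, that is,
$$C_F(\vec x)\ge2\sum_{i=0}^{nh}\binom{N-1}i\tag{15}$$
for every $\vec x$ in general position. This would give $Cap(F_{n,2,1})=4n+2$. The next result shows that (15) is false for this network.

**Proposition 10** $Cap(F_{n,2,1})\le(14/5+o(1))\,n$ *as $n\to\infty$.*

**Proof.** We use Gale's alternating curve [13] with rapidly growing parameters:
$$x_j=(-1)^j(t_j,\dots,t_j^n),\qquad t_j=(n+1)^{2j},\qquad1\le j\le N.$$
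The value of a non-zero affine function $\ell$ at $x_j$ is the sum of the terms $w_0$ and $(-1)^jw_it_j^i$, indexed by $0,\dots,n$. Call a term *leading* if its modulus is at least $1/n$ times the largest modulus.

If term $i$ is leading at $j$ and term $i'$ is leading at $j'>j$, then $i\le i'$. Otherwise we would have $(t_{j'}/t_j)^{i-i'}\le n^2$, which is impossible. Moreover, some leading term is positive when $\ell(x_j)\ge0$, and some leading term is negative when $\ell(x_j)\le0$.

It follows that $\ell$ vanishes at no more than $n$ of the points, so they are in general position. It also follows that $\operatorname{sgn}\ell(x_j)$ is constant on an initial segment, after which the twisted sequence $(-1)^j\operatorname{sgn}\ell(x_j)$ changes sign at most $n$ times.

Up to negations, a threshold function of two units is the AND of two units. By symmetry it suffices to consider the event that uniformly random labels are implemented by an AND. With probability tending to 1, all the frequencies used below hold on all intervals simultaneously, up to errors $o(N)$.

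Let the second unit have the longer initial segment, of length $u$, and put $v=N-u$. Constant runs of labels have length $o(N)$. So on all but $o(N)$ of the first $u$ points, the first unit is past its initial segment and reproduces the labels. Its twisted sequence changes sign at least $u/2-o(N)$ times there.

Among the last $v$ points, consider consecutive positive points at distance $d$. If $d$ is odd, both twisted sequences change sign between them. Such gaps have frequency $1/3$ per point. If $d\ge4$ is even, the negative point two steps after the first forces one of the sequences to change sign twice. Such gaps have frequency $1/24$. Counting changes for the first unit, and then for both units, gives
$$\frac u2+\frac v3\le n+o(N),\qquad\frac u2+\frac{3v}4\le2n+o(N).$$
Adding $6/5$ of the first inequality to $4/5$ of the second gives $N\le14n/5+o(N)$.

Thus for fixed $\eta>0$ and $N\ge(14/5+\eta)n$, only $o(2^N)$ dichotomies of $\vec x$ are implemented. The counting function is locally constant in general position [18, Theorem 2], so the same holds on an open set of $N$-tuples. $\square$

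### 3.4 Some open problems

Our constants are very small, so the results determine orders of magnitude only. The sample size at which Theorem 5 takes effect must depend on the density, by Example 1. It would be useful to describe the passage from $Cap(F)/N$ to $d_{VC}(F)/N$ in terms of the geometry of $\mu$, and to treat layers of unequal width.

The teachers in Theorem 5 change with $N$. For a fixed teacher and regular inputs, the theory of Amari [1] suggests an error governed by the number of parameters. We do not know which densities admit a single teacher that is hard at the VC rate for infinitely many $N$.

Finally, the proof of Proposition 10 uses the very restricted form of a threshold function of two variables. It does not decide whether (15) holds for a single hidden layer of three or more units.
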